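# Trace-Norm Tomography for the Bulk of Uniform Matrix Product Density Operators from Single-Qudit Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-qudit state given by a matrix product operator (MPO) of constant bond dimension can be estimated from $\mathrm{poly}(n)$ copies in the Frobenius norm. For highly mixed states this says little, and the corresponding statement in the trace norm is false for single-copy measurements. Known trace-norm guarantees for local measurements need a further hypothesis, typically a lower bound on the singular values of a matrix of local correlations.

We show that no conditioning hypothesis is needed when the same tensor is repeated along the chain. Fix the local dimension, the bond dimension $r$, and a fraction $\alpha>0$. For every such state, the joint state of the first $(1-\alpha)n$ qudits can be recovered to trace-norm error $\epsilon$ from $\mathrm{poly}(n,1/\epsilon)$ copies. One fixed single-qudit measurement, applied to a constant number of qudits, suffices. For stationary states of an infinite chain, $O(n^{4r-2}/\epsilon^2)$ copies recover the whole $n$-qudit marginal. We give polynomial-time algorithms for locally purified uniform states and, with a larger polynomial number of copies, for all stationary states. The results rest on two new inequalities that carry trace-norm smallness from a few sites to many. Lower bounds show that uniformity cannot be dropped, that the fraction $\alpha$ is needed for this measurement scheme, and that the exponent of $n$ must grow linearly with $r$ for any single-copy scheme.

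## I. Introduction

Quantum state tomography (QST) of a large device is possible only for structured states. In one dimension the standard model is the matrix product density operator (MPDO), a density matrix that is an MPO of small bond dimension [1], [2]. Qin, Jameson, Gong, Wakin and Zhu [3] proved that every MPDO of constant bond dimension can be recovered from $\mathrm{poly}(n)$ copies, by constrained least squares on Haar random measurements.

Three obstacles separate that theorem from efficient QST. Haar random measurements need exponentially many gates. No algorithm is proved to compute the estimator efficiently. And the error is measured in the Frobenius norm, in which two perfectly distinguishable mixed states can be exponentially close. The authors of [3] ask for local measurements and provable algorithms, and they conjecture that their theorem extends to the trace norm at any matrix rank.

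For arbitrary MPDOs the conjecture is false. If $P$ is an unknown Pauli string, then $(I+P/2)/2^n$ has bond dimension two, and it takes exponentially many single-copy measurements to tell it from $I/2^n$ [4]. This example makes an independent choice at each site. Most MPDOs studied in many-body physics instead repeat one tensor, and we call such states *uniform*. They may have full rank, long-range order, and correlation lengths that grow with $n$.

> **Question:** Do polynomially many single-qudit measurements determine a uniform MPDO of constant bond dimension in the trace norm, with no assumption on rank, injectivity, spectral gap or conditioning?

### A. Main results

The answer is yes for all but an arbitrarily small fraction of a finite chain. For stationary states it is yes without that exception.

*Our first contribution, in Section III, is a pair of stable embedding theorems in the trace norm.* Let $X$ be a uniform MPO on $n$ sites with bond dimension $R$, and let $X_{[k]}$ be its partial trace onto the first $k$ sites. For fixed $0<\theta<\alpha<1$ and large $n$, we prove
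$$
\|X_{[\lfloor(1-\alpha)n\rfloor]}\|_1\ \le\ \mathrm{poly}(n)\,\|X_{[R^4]}\|_1^{\theta}\,\|X\|_1^{1-\theta}.
$$
The polynomial does not depend on the tensor. For two stationary states of bond dimension $r$, we prove the Lipschitz bound
$$
\|\rho_n-\rho'_n\|_1\le C_r\,n^{2r-1}\,\|\rho_{2r-1}-\rho'_{2r-1}\|_1 .
$$

*Our second contribution, in Section IV, is to turn these inequalities into recovery guarantees and to establish their limits.*

**Theorem 1** (informal version of Theorems 4 and 5). *Fix the local dimension $d$, the bond dimension $r$, and an informationally complete single-qudit measurement. Apply it to a constant number of qudits of each copy.*

1. *For fixed $0<\theta<\alpha<1$ and large $n$, the first $\lfloor(1-\alpha)n\rfloor$ qudits of any uniform MPDO are recovered to trace-norm error $\epsilon$ from $\mathrm{poly}(n)\,\epsilon^{-2/\theta}$ copies. If the state has a uniform local purification of fixed dimensions, the estimate is computable in polynomial time.*
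2. *The $n$-qudit marginal of any stationary MPDO is recovered from $O(n^{4r-2}\epsilon^{-2})$ copies. A spectral algorithm recovers it with $\mathrm{poly}(n,1/\epsilon)$ copies and time.*

Theorem 6 gives lower bounds. For the tetrahedral qubit measurement, the exponent $2/\theta$ cannot go below $2/\alpha$, and recovering the entire finite chain takes exponentially many copies. For stationary states with $d=4$, every single-copy protocol needs $n^{\Omega(r)}$ copies, even if it is global and adaptive.

The constants in our upper bounds grow rapidly with $r$. We make no claim that the bounds are practical as they stand.

### B. Related work involving reconstruction from local data

Cramer et al. [5] reconstruct pure matrix product states. Baumgratz et al. [6] reconstruct an MPO from local marginals under an invertibility condition. The closest earlier result is due to Fanizza, Galke, Lumbreras, Rouzé and Winter [7]. They learn stationary MPDOs in the trace norm from $O(n^2)$ copies, with a prefactor that diverges as the least nonzero singular value of a local correlation matrix tends to zero. Their bound is better for well-conditioned states, but it gives no bound valid over all states of a given bond dimension. Theorems 4 and 5 give such bounds. Our spectral algorithm follows [7] and [8], with the rank chosen from the data.

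Jameson et al. [9] study a fixed local measurement through Cramér–Rao bounds and identify the phase of a GHZ state as an exponential obstruction. Theorem 2 shows that, for uniform states, every obstruction of this kind disappears once a small terminal fraction of the chain is traced out. Frobenius-norm bounds for further measurement ensembles appear in [10]. Goldar et al. [11] separate adaptive from nonadaptive measurements on a full-rank MPO family.

It is classical that two $r$-state hidden Markov models agreeing exactly on words of length $2r-1$ agree on all words [12]. Theorem 3 is a quantitative quantum form of this fact. Its scalar case is a Turán-type inequality for exponential sums [13]. We take the use of Auerbach bases for the trace norm of MPOs from [14]. Our iteration over scales is modeled on doubling arguments in unique continuation [15].

### C. Notation

We write $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|$ for the trace, Frobenius and spectral norms. The last is the Euclidean norm on vectors. A *contraction* is an operator of spectral norm at most one. Logarithms are natural. Constants $C,c>0$ may change between occurrences, and they never depend on $n$, $\epsilon$ or the state.

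## II. Basic Concepts for Uniform Matrix Product Operators

### A. Uniform and stationary states

We use matrices whose entries are operators on qudits, multiplied by the rule $(YY')_{ab}=\sum_c Y_{ac}\otimes Y'_{cb}$. The norm
$$
|||Y|||=\sum_{a,b}\|Y_{ab}\|_1
$$
is submultiplicative. For an operator $O$, let $Y[O]$ be the scalar matrix with entries $\operatorname{tr}(Y_{ab}O)$.

**Definition 1.** A *uniform MPO* on $n$ qudits with bond dimension $R$ is an operator $X=uA^nv$. Here $u$ is a row vector, $v$ is a column vector, and $A$ is an $R\times R$ matrix of single-qudit operators. If $X$ is a density matrix, it is a *uniform MPDO*.

The triple $(u,A,v)$ may depend on $n$, and positivity is required only at that length. With the transfer matrix $E=A[I]$, the marginals are
$$
X_{[k]}=uA^kE^{n-k}v .
$$
Periodic boundary conditions are included by passing to bond dimension $R^2$. Arbitrary tensors on the two end sites are included by passing to $R+2$. The difference of two uniform MPOs of bond dimension $r$ is uniform with bond dimension $2r$.

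A uniform MPDO is *locally purified* if it equals $FF^\dagger/\operatorname{tr}(FF^\dagger)$ with $F=uB^nv$, where $B$ is a $\chi\times\chi$ matrix whose entries are $d\times d'$ matrices [1]. Its bond dimension is then at most $\chi^2$.

**Definition 2.** A *stationary MPDO*, or finitely correlated state [2], of bond dimension $r$ is a sequence of density matrices $\rho_k=uA^kv$, $k\ge0$, with $A$ of size $r\times r$, such that tracing out either end site of $\rho_{k+1}$ gives $\rho_k$.

### B. Quantum measurements

Fix an informationally complete POVM $\{Q_o\}$ on one qudit, with finitely many outcomes. There are Hermitian operators $D_o$ with $\sigma=\sum_o\operatorname{tr}(Q_o\sigma)D_o$ for all $\sigma$. For qubits, an example is the *tetrahedral POVM* $Q_o=(I+\vec s_o\cdot\vec\sigma)/4$, where the $\vec s_o$ are the vertices of a regular tetrahedron on the Bloch sphere and $\vec s_1=(0,0,1)$.

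Apply the POVM to each of the first $K$ qudits of $T$ copies of $\rho$. Let $\tilde\rho$ be the empirical mean of $D_{o_1}\otimes\cdots\otimes D_{o_K}$. By Hoeffding's inequality for each entry, with probability at least $1-\beta$,
$$
\|\tilde\rho-\rho_{[K]}\|_F\le\delta:=C\sqrt{\log(2/\beta)/T},\tag{1}
$$
where $C$ depends only on $d$, $K$ and the POVM.

A *single-copy protocol* measures copies one at a time. It may use arbitrary POVMs on all $n$ qudits, chosen from the earlier outcomes.

## III. Stable Embeddings of Uniform Matrix Product Operators

### A. Background

In [3], a measurement map is a stable embedding if it bounds the Frobenius norm of every MPO of small bond dimension. We want the map $X\mapsto X_{[K]}$, with $K$ constant, to bound a trace norm.

The squared Frobenius norm of a uniform MPO obeys a linear recurrence in the length. The trace norm does not, and converting between the two costs a factor $d^{n/2}$. We avoid this loss by cutting the chain into a bounded number of long blocks. The conversion then costs a constant per block, whatever the block length.

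**Lemma 1.** *For every $R\times R$ tensor $A$ and every $j\ge1$, there are at most $R^2$ scalar matrices $B_a$ with the following property. For all $i\ge0$, all rows $x$ and all columns $y$,*
$$
R^{-i}\Big(\sum_{|w|=i}|xB_wy|^2\Big)^{1/2}\le\|xA^{ij}y\|_1\le R^{i}\Big(\sum_{|w|=i}|xB_wy|^2\Big)^{1/2},
$$
*where $B_w=B_{w_1}\cdots B_{w_i}$.*

We combine this with a maximum principle whose constant does not depend on the recurrence.

**Lemma 2.** *Let $M\ge K\ge 1$. Suppose $a_0,\dots,a_M\in\mathbb C$ satisfy $\sum_{t=0}^Kc_ta_{i+t}=0$ for $0\le i\le M-K$, where the $c_t$ are not all zero. Then*
$$
\max_i|a_i|\le(2M)^K\max\{|a_t|:\ t<K\ \text{or}\ t>M-K\}.
$$

### B. Finite chains

**Theorem 2.** *Let $R\ge1$ and $0<\theta<\alpha<1$, and put $b(R)=100R^4\log(2R)$. There are $C$ and $n_0$, depending only on $R,\alpha,\theta$, such that the following holds. For $n\ge n_0$ and $m=\lfloor(1-\alpha)n\rfloor$, every uniform MPO $X$ on $n$ qudits with bond dimension $R$ satisfies*
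$$
\|X_{[m]}\|_1\le C\,n^{b(R)}\,\|X_{[R^4]}\|_1^{\theta}\,\|X\|_1^{1-\theta}.
$$

The lemmas and the theorem are proved in Appendix A. The lemmas show that $\log\|X_{[k]}\|_1$ is nearly convex in $k$ on each scale, up to an additive constant. There are $O(\log n)$ scales, so the total loss is polynomial.

### C. Stationary chains

When the operators stay bounded at all lengths, a different argument gives a linear bound with the optimal power of $n$.

**Theorem 3.** *Let $X_k=uA^kv$ have bond dimension $R$, and suppose that $\sup_{k\ge0}\|X_k\|_1<\infty$. Then for all $n\ge1$,*
$$
\|X_n\|_1\le C_R\,n^{R-1}\max_{0\le k<R}\|X_k\|_1,
$$
*where $C_R$ depends only on $R$.*

The proof is in Appendix B. The value of the supremum does not enter the bound. To see that the power $R-1$ is optimal, take $X_k=k^{R-1}e^{-k/n}\tau^{\otimes k}$ for a single-qudit state $\tau$. This sequence is generated by a Jordan block of size $R$.

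## IV. Stable Recovery with Empirical Measurements

### A. Challenge: weak local signals with large global effects

A feature that occurs with probability $1/n$ per site barely changes a local marginal, but it can change the $n$-site state by a constant. Combining several such features makes the local signal as small as $n^{-\Omega(r)}$. Other features are far weaker still and cannot be estimated at all.

We therefore cannot expect to recover the tensor itself. Section III shows that this is unnecessary: a difference that is too weak to be seen locally is also negligible on the region we want to recover.

### B. Stable recovery by constrained least squares

Given a class of states containing $\rho$, let $\hat\rho$ be any member of the class with
$$
\|\hat\rho_{[K]}-\tilde\rho\|_F<2\delta.\tag{2}
$$
On the event (1), this holds for every state that minimizes the left side to within less than $\delta$.

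**Theorem 4.** *Fix $d$, $r$ and the POVM, and let $\epsilon,\beta\in(0,1)$. Each guarantee below holds with probability at least $1-\beta$.*

*(a) Fix $0<\theta<\alpha<1$. Let $n\ge n_0(r,\alpha,\theta)$, $m=\lfloor(1-\alpha)n\rfloor$ and $K=16r^4$. Take the class of uniform MPDOs of bond dimension at most $r$. Then $\|\hat\rho_{[m]}-\rho_{[m]}\|_1\le\epsilon$, provided that*
$$
T\ge C\,n^{2b(2r)/\theta}\,\epsilon^{-2/\theta}\log(2/\beta).
$$

*(b) Part (a) also holds for the class of locally purified uniform MPDOs with fixed $\chi,d'$ and $r=\chi^2$. For this class, $\hat\rho$ is computable in time $\mathrm{poly}(n,T)$.*

*(c) Let $K=2r-1$, and take the class of stationary MPDOs of bond dimension at most $r$. Then $\|\hat\rho_n-\rho_n\|_1\le\epsilon$, provided that*
$$
T\ge C\,n^{4r-2}\,\epsilon^{-2}\log(2/\beta).
$$

*Proof.* The difference $X=\hat\rho-\rho$ has bond dimension at most $2r$ and trace norm at most $2$. By (1) and (2), $\|X_{[K]}\|_1\le3d^{K/2}\delta$. Theorem 2 now gives (a) and the error bound in (b). In (c), the norms $\|X_k\|_1$ are nondecreasing in $k$ and at most $2$, so Theorem 3 applies.

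For the running time in (b), round $\tilde\rho$ and $\delta$ to rationals, enlarging the constant in (1) to absorb the rounding. The entries of $(FF^\dagger)_{[K]}$ are polynomials of degree $O(n)$ in the real and imaginary parts of $(u,B,v)$, a constant number of variables. They have polynomially many coefficients, each of $O(n)$ bits, and they can be expanded by $n$ transfer-matrix multiplications. Condition (2) is the single polynomial inequality
$$
\|(FF^\dagger)_{[K]}-\operatorname{tr}(FF^\dagger)\,\tilde\rho\|_F^2<4\delta^2\,(\operatorname{tr}FF^\dagger)^2,
$$
which also forces $F\neq0$. In a fixed number of variables, a solution of a feasible polynomial inequality can be found in time polynomial in the degree and the coefficient length, with real algebraic coordinates [16]. ∎

### C. A spectral algorithm for stationary states

Let $\{P_a\}_{a=1}^{d^2}$ be an orthonormal Hermitian operator basis with $P_1=I/\sqrt d$. For a word $w$, let $P_w$ be the corresponding tensor product, and put $f(w)=\operatorname{tr}(\rho_{|w|}P_w)$. For words $w,w'$ of length $r$, define
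$$
H(w,w')=f(ww'),\qquad H_a(w,w')=f(waw'),\qquad h(w)=f(w).
$$
Taking $K=2r+1$ in (1) and enlarging its constant, we get estimates $\hat H,\hat H_a,\hat h$ whose errors have norm at most $\delta$. The algorithm has three steps.

1. Compute the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $\hat H$. Choose $s\in\{1,\dots,r\}$ to maximize $\sigma_s/(\sigma_{s+1}+\delta)$.
2. Let $U\Sigma V^\dagger$ be the rank-$s$ truncated singular value decomposition of $\hat H$, and put $\Gamma=\Sigma^{-1}U^\dagger$.
3. Output $\hat u=\hat h^\top V$, $\ \hat v=\Gamma\hat h$, and $\hat A=\sum_a\hat A_a\otimes P_a$, where $\hat A_a=\Gamma\hat H_aV$.

Apart from averaging the data, this is linear algebra on matrices of constant size.

**Theorem 5.** *Fix $d$, $r$ and the POVM, and let $\epsilon,\beta\in(0,1)$. Let $\rho$ be any stationary MPDO of bond dimension at most $r$. If*
$$
T\ge C\,(n^{2r-1}/\epsilon)^{2r}\log(2/\beta),
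$$
*then $\|\hat u\hat A^n\hat v-\rho_n\|_1\le\epsilon$ with probability at least $1-\beta$.*

The proof is in Appendix C. The output has bond dimension at most $r$, but it need not be positive semidefinite.

### D. Lower bounds

**Theorem 6.** *Consider protocols that reach trace-norm error $\epsilon$ with probability at least $2/3$ on every state in the given class.*

*(a) (Following [4].) For qubit MPDOs of bond dimension two that need not be uniform, a single-copy protocol needs $\Omega(2^m)$ copies to estimate the first $m$ qubits with $\epsilon=1/5$.*

*(b) Consider uniform qubit MPDOs of bond dimension two, with every qubit measured by the tetrahedral POVM. Estimating the entire state with $\epsilon=1/3$ needs $\Omega(3^n)$ copies. For fixed $\alpha\in(0,1)$, sufficiently small $\epsilon$, and $n\ge n_0(\alpha,\epsilon)$, estimating the first $\lfloor(1-\alpha)n\rfloor$ qubits needs at least $c_\alpha\epsilon^{-2/\alpha}$ copies.*

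*(c) Let $d=4$, $r\ge2$ and $\epsilon=1/(5r)$. For stationary MPDOs of bond dimension at most $r$ and large $n$, a single-copy protocol needs at least $c_r\,n^{\lfloor r/2\rfloor/4}$ copies of $\rho_n$ to estimate $\rho_n$.*

The proof is in Appendix D. By Theorems 4(c) and 6(c), the single-copy complexity of the stationary problem with $d=4$ and small constant error is $n^{\Theta(r)}$. One fixed single-qudit measurement attains this, up to the constant in the exponent.

## V. Discussion and Conclusion

For fixed local and bond dimensions, repetition of the tensor is enough for trace-norm tomography of the bulk from single-qudit measurements. Three questions remain.

**The entire finite chain.** Global single-copy measurements remove the fraction $\alpha$. Since $uA^nv$ is a polynomial in the entries of $(u,A,v)$, the uniform MPDOs span a real space of dimension $D\le r^2(n+1)^{d^2r^2}$. Take an Auerbach basis of this space in the trace norm, as in Appendix A, and estimate each of the $D$ dual observables to within $\epsilon/D$. This recovers the whole state from polynomially many copies. We have not shown that these observables can be measured by small circuits.

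**Computation without a purification.** For a general finite uniform MPDO, Theorem 4(a) is a statistical guarantee only. Our polynomial-time algorithms cover the locally purified and stationary cases.

**The exponents.** We do not know whether the exponent $O(r^4\log 2r)$ for finite chains can be made linear in $r$. The same question arises for the exponent $O(r^2)$ of the spectral algorithm.

## Appendix A. Proof of Theorem 2

*Proof of Lemma 1.* The entries of $A^j$ span a space of dimension $t\le R^2$. By Auerbach's lemma, this space has a basis $S_1,\dots,S_t$ with $\|S_a\|_1=1$ whose coordinate functionals have norm one. By the Hahn–Banach theorem, these functionals have the form $\operatorname{tr}(\,\cdot\,O_a)$ for contractions $O_a$.

Write $A^j=\sum_aB_a\otimes S_a$. Then
$$
xA^{ij}y=\sum_{|w|=i}(xB_wy)\,S_{w_1}\otimes\cdots\otimes S_{w_i}.
$$
Pairing with $O_{w_1}\otimes\cdots\otimes O_{w_i}$ and using the triangle inequality gives
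$$
\max_w|xB_wy|\le\|xA^{ij}y\|_1\le\sum_w|xB_wy| .
$$
There are at most $R^{2i}$ words, and the lemma follows. ∎

*Proof of Lemma 2.* Let $W$ be the maximum on the right side. We prove by induction on $K$ that $\max_i|a_i|\le W\sum_{t<K}(2M)^t$. The base case is $K=0$, where the recurrence forces $a=0$.

Factor $\sum_tc_tz^t=(\lambda z-\mu)\,c'(z)$, where $\deg c'\le K-1$ and $\max(|\lambda|,|\mu|)=1$. We allow $\lambda=0$. The sequence $a'_i=\lambda a_{i+1}-\mu a_i$, for $0\le i<M$, satisfies the recurrence $c'$. Its first and last $K-1$ terms are at most $2W$ in modulus.

If $|\lambda|=1$, then $|a_{i+1}|\le|a_i|+|a'_i|$. Otherwise $|\mu|=1$ and $|a_i|\le|a_{i+1}|+|a'_i|$. Summing from the appropriate end gives $\max|a_i|\le W+M\max|a'_i|$, which completes the induction. ∎

*Proof of Theorem 2.* Put $K=R^4$ and $G(k)=\|X_{[k]}\|_1$. The function $G$ is nondecreasing.

**Step 1: one scale.** Let $j\ge1$ and $M>K$, with $Mj\le n$. Using the matrices of Lemma 1, put $y=E^{n-Mj}v$ and
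$$
\mathcal B=\sum_aB_a\otimes\bar B_a,\qquad\mathcal E=E^j\otimes\bar E^j .
$$
For $0\le i\le M$, define
$$
a_i=\sum_{|w|=i}|uB_wE^{n-ij}v|^2=(u\otimes\bar u)\,\mathcal B^i\mathcal E^{M-i}\,(y\otimes\bar y).
$$
By Lemma 1, $R^{-M}\sqrt{a_i}\le G(ij)\le R^M\sqrt{a_i}$.

If $\mathcal E$ is invertible, then $a_i$ is a fixed linear functional of $(\mathcal B\otimes\mathcal E^{-1})^i$, a matrix of size $K$. By the Cayley–Hamilton theorem, $(a_i)$ satisfies a recurrence as in Lemma 2. If $\mathcal E$ is singular, apply this to $\mathcal E+tI$, normalize the coefficient vector, and pass to a convergent subsequence as $t\to0$.

For $0<z\le1$, the sequence $z^{2i}a_i$ also satisfies such a recurrence. Lemma 2 and the monotonicity of $G$ give
$$
z^iG(ij)\le C_M\max\{G(Kj),\,z^{M-K}G(Mj)\},\qquad C_M=R^{2M}(2M)^{K/2}.
$$
Choose $z^{M-K}=G(Kj)/G(Mj)$, or let $z\to0$ if $G(Kj)=0$. For $0<i<M-K$ we obtain
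$$
G(ij)\le C_M\,G(Kj)^{1-\gamma}\,G(Mj)^{\gamma},\qquad\gamma=\frac{i}{M-K}.\tag{3}
$$

**Step 2: the largest scale.** Let $S$ be the largest integer with $K4^S\le n$. For an integer $q\ge2$, take
$$
j=4^{S-q},\qquad M=\lfloor n/j\rfloor,\qquad i=\lceil m/j\rceil .
$$
Then $K4^q\le M<K4^{q+1}$ and
$$
\gamma\le\frac{(1-\alpha)(M+1)+1}{M-K}.
$$
Since $\theta<\alpha$, we can fix $q=q(R,\alpha,\theta)$ so that $\gamma+2^{1-q}\le1-\theta$. Choose $n_0$ so that $S\ge q$ and $m\ge1$. By (3),
$$
G(m)\le C\,G(K4^{S-q})^{1-\gamma}\,G(n)^{\gamma}.\tag{4}
$$

**Step 3: the smaller scales.** For $0\le s\le S-2$, apply (3) with $j=4^s$, $M=16K$ and $i=4K$:
$$
G(K4^{s+1})\le e^{c_0}\,G(K4^s)^{11/15}\,G(K4^{s+2})^{4/15},\tag{5}
$$
where $c_0=\log C_{16K}\le34K\log(2R)$. If $G(K)=0$, then (5) and (4) give $G(m)=0$. Otherwise put
$$
\Lambda=\log\frac{G(n)}{G(K)},\qquad\Delta_s=\log\frac{G(K4^{s+1})}{G(K4^s)}\ge0 .
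$$
Inequality (5) reads $11\Delta_s\le15c_0+4\Delta_{s+1}$, so $\Delta_s\le2c_0+\Delta_{s+1}/2$. Since $\Delta_{S-1}\le\Lambda$, it follows that $\Delta_s\le4c_0+2^{-(S-1-s)}\Lambda$. Summing over $s<S-q$ gives
$$
\log\frac{G(K4^{S-q})}{G(K)}\le4c_0S+2^{1-q}\Lambda .
$$
Substituting in (4), we get
$$
\log\frac{G(m)}{G(K)}\le\log C+4c_0S+(1-\theta)\Lambda .
$$
Finally, $4c_0S\le4c_0\log n/\log4\le b(R)\log n$. ∎

## Appendix B. Proof of Theorem 3

Constants in this proof depend only on $R$. For a row $y$, put $g_k(y)=\|yA^kv\|_1$. For every contraction $O$ on $j$ sites,
$$
g_k(yA^j[O])\le g_{j+k}(y).\tag{6}
$$
Let $\zeta=\max_{k<R}g_k(u)$.

**Step 1: a norm for each length scale.** The rows $uA^j[O]$ span a subspace invariant under all the matrices $A[O]$. By (6), $\sup_kg_k(y)<\infty$ for every $y$ in this subspace. The rows on which every $g_k$ vanishes also form an invariant subspace.

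Restrict to the first subspace and take the quotient by its intersection with the second. This preserves the sequence $X_k$ and can only decrease $R$, which strengthens the claim. If the quotient is zero, there is nothing to prove. So we may assume that, for each $L\ge1$,
$$
N_L(y)=\sup_{k\ge0}e^{-k/L}g_k(y)
$$
is a norm on $\mathbb C^R$.

Fix $L\ge2$, and rescale $u$ so that $N_L(u)=1$. By John's theorem, we can choose coordinates in which $\|y\|\le N_L(y)\le\sqrt R\,\|y\|$. Then $R^{-1/2}\le\|u\|\le1$ and $\|v\|\le\sqrt R$. By (6), $N_L(yA^k[O])\le e^{k/L}N_L(y)$ for contractions $O$. Hence, in every orthonormal basis,
$$
|||A^k|||\le C_1e^{k/L}\qquad(k\ge0).\tag{7}
$$

**Step 2: an almost invariant subspace.** Let $0<\eta<1$, and start with $p_1=u/\|u\|$. Suppose orthonormal rows $p_1,\dots,p_s$ have been chosen. If some $p_iA[O]$, with $O$ a single-site contraction, is at distance more than $\eta$ from their span, let $p_{s+1}$ be its normalized orthogonal component. The process stops with $s\le R$.

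By induction, $p_i$ is a linear combination of rows $uA^j[O]$, with $j<i$ and $O$ a contraction, whose coefficients have total modulus at most $C\eta^{1-i}$. Since $|uA^j[O]v|\le\zeta$ for $j<R$, the orthogonal projector $\Pi$ onto the span of the $p_i$ satisfies
$$
\|\Pi v\|\le C\eta^{1-R}\zeta.\tag{8}
$$

Work in an orthonormal basis extending the $p_i$. Put $Y=\Pi A(I-\Pi)$ and $A_0=A-Y$. By the stopping rule, each entry of $Y$ has trace norm at most $\eta$. Also $u=u\Pi$ and $\Pi A_0=\Pi A_0\Pi$, so
$$
uA_0^kv=uA_0^k\,\Pi v.\tag{9}
$$

**Step 3: perturbation.** Expand $(A-Y)^k$ and apply (7) to each maximal run of factors $A$. A term with $t$ factors $Y$ has at most $t+1$ such runs. With $C_2=C_1R^2$, this gives
$$
|||A_0^k-A^k|||\le C_1e^{k/L}\big((1+C_2\eta)^k-1\big).
$$
If $C_2\eta\le1/(2L)$, it follows that
$$
|||A_0^k|||\le Ce^{3k/(2L)},\qquad|||A_0^k-A^k|||\le C\eta k\,e^{3k/(2L)} .
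$$
Together with (8) and (9), these bounds give
$$
g_k(u)\le Ce^{3k/(2L)}\big(\eta k+\eta^{1-R}\zeta\big).
$$
Multiply by $e^{-2k/L}$, take the supremum over $k$, and undo the rescaling of $u$:
$$
N_{L/2}(u)\le C_3\,\eta L\,N_L(u)+C_3\,\eta^{1-R}\zeta .
$$
Choose $\eta=c/L$ with $c$ small enough. Then, for every $L\ge2$,
$$
N_{L/2}(u)\le2^{-R}N_L(u)+C_4L^{R-1}\zeta.\tag{10}
$$

**Step 4: iteration.** Apply (10) with $L=2n,4n,8n,\dots$. Since $N_L(u)\le\sup_k\|X_k\|_1$ for all $L$, the remainder tends to zero. Therefore
$$
N_n(u)\le C_4\zeta\sum_{s\ge0}2^{-Rs}(2^{s+1}n)^{R-1}=2^RC_4\,n^{R-1}\zeta .
$$
The theorem follows from $\|X_n\|_1\le eN_n(u)$. ∎

## Appendix C. Proof of Theorem 5

Constants here depend only on $d$ and $r$. We work on the event that all estimation errors are at most $\delta$. We may assume that $\delta$ is below a small constant.

**Step 1: a convenient representation.** Take a representation $(u,A,v)$ of least bond dimension. Then the rows $uA^j[O]$ span all rows, and the columns $A^j[O]v$ span all columns. Definition 2 therefore gives $Ev=v$ and $uE=u$.

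For every row $y$, the sequence $\|yA^kv\|_1$ is thus nondecreasing, and it is bounded by (6). The same holds for $\|uA^kz\|_1$ and every column $z$. Theorem 3 gives
$$
\|yA^kv\|_1\le Ck^{r-1}\|yA^rv\|_F,\qquad\|uA^kz\|_1\le Ck^{r-1}\|uA^rz\|_F\qquad(k\ge1).\tag{11}
$$

Put $A_a=A[P_a]$. Let $\mathcal L$ have rows $uA_w$ and let $\mathcal R$ have columns $A_wv$, for $|w|=r$. Then
$$
H=\mathcal L\mathcal R,\qquad H_a=\mathcal LA_a\mathcal R,\qquad h=\mathcal Lv,\qquad h^\top=u\mathcal R .
$$
Moreover, $\|y\mathcal R\|=\|yA^rv\|_F$ and $\|\mathcal Lz\|=\|uA^rz\|_F$. By (11) and minimality, $\mathcal R$ has full row rank. Change basis so that $\mathcal R\mathcal R^\dagger=I$.

For a contraction $O$ on $k\le n$ sites, (6) and (11) give
$$
\|yA^k[O]\|\le\|yA^{k+r}v\|_1\le Cn^{r-1}\|y\| .
$$
Hence
$$
|||A^k|||\le\kappa:=Cn^{r-1}\quad(k\le n),\qquad\|u\|,\ \|v\|,\ \|A_a\|\le C.\tag{12}
$$
The second inequality in (11), together with monotonicity in $k$, gives
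$$
\|\mathcal LA_az\|\le C\|\mathcal Lz\|,\qquad|uz|\le C\|\mathcal Lz\|.\tag{13}
$$

**Step 2: a gap in the singular values.** We have $d^{-r}\le\|H\|\le1$ and $\sigma_{r+1}\le\delta$. So
$$
\prod_{t=1}^r\frac{\sigma_t+\delta}{\sigma_{t+1}+\delta}\ge\frac{d^{-r}}{2\delta}.
$$
Some factor is at least $c\,\delta^{-1/r}$. By the choice of $s$,
$$
\eta:=\frac{\sigma_{s+1}+\delta}{\sigma_s}\le C\delta^{1/r}.
$$

**Step 3: comparing the two tensors.** Put $Z=\Gamma\mathcal L$. Since $\Gamma\hat H=V^\dagger$ and $\|\Gamma\|\delta\le\eta$, we have $Z\mathcal R=V^\dagger+O(\eta)$. Thus $ZZ^\dagger=I+O(\eta)$. In particular, $Z$ is bounded and has a bounded right inverse.

Let $J=I-VV^\dagger$. Then $\|HJ\|\le\sigma_{s+1}+\delta=\eta\sigma_s$. By (13), both $\|H_aJ\|$ and $\|h^\top J\|$ are at most $C\eta\sigma_s$. The matrix $\hat A_a=ZA_a\mathcal RV+O(\eta)$ is bounded, and
$$
\hat A_aZ\mathcal R=\Gamma H_a(I-J)+O(\eta)=ZA_a\mathcal R+O(\eta).
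$$
In the same way, $\hat uZ\mathcal R=h^\top(I-J)+O(\eta)=u\mathcal R+O(\eta)$. Multiply both identities by $\mathcal R^\dagger$, and use $\hat v=\Gamma h+O(\eta)$. This gives
$$
|||\hat AZ-ZA|||\le C\eta,\qquad\|\hat uZ-u\|\le C\eta,\qquad\|\hat v-Zv\|\le C\eta.\tag{14}
$$

**Step 4: propagating the error.** We have the telescoping identity
$$
\hat A^kZ-ZA^k=\sum_{j=1}^k\hat A^{j-1}(\hat AZ-ZA)A^{k-j}.\tag{15}
$$
Let $\hat\kappa=\max_{k\le n}|||\hat A^k|||$. By (12), (14), (15) and the right inverse of $Z$,
$$
\hat\kappa\le C\kappa+Cn\eta\kappa\hat\kappa .
$$
So $\hat\kappa\le2C\kappa$ once $Cn\eta\kappa\le1/2$. Using (14) and (15) again,
$$
\|\hat u\hat A^n\hat v-uA^nv\|_1\le Cn\eta\kappa^2\le Cn^{2r-1}\delta^{1/r}.
$$
The assumed number of copies makes the right side at most $\epsilon$. It also ensures the smallness conditions used above. ∎

## Appendix D. Proof of Theorem 6

We use a standard reduction to testing. Let $\rho^0$ be a fixed state, and let $\rho^U$ be a random state at trace-norm distance more than $2\epsilon$ from it. Suppose that, for every POVM, the outcome distributions satisfy $\mathbb E_U\,\mathrm{KL}(P^0\|P^U)\le\xi$. The transcript under $\rho^0$ is independent of $U$, so the chain rule bounds the average divergence of the transcripts by $T\xi$. Pinsker's inequality then forces $T\ge c/\xi$.

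If the likelihood ratio $\lambda=P^U/P^0$ is at least $\lambda_0>0$, then
$$
\mathrm{KL}(P^0\|P^U)\le\lambda_0^{-1}\,\mathbb E_{P^0}(\lambda-1)^2.\tag{16}
$$
Refining a POVM can only increase the divergence, so we may assume that its elements have rank one.

### A. Part (a)

Take $\rho^0=I/2^n$ and $\rho^P=(I+P/2)/2^n$, where $P$ is a uniformly random nonidentity Pauli string on the first $m$ qubits. Their marginals on these qubits are at distance $1/2$. Every unit vector $\phi$ satisfies $\mathbb E_P\langle\phi|P|\phi\rangle^2\le2^{-m}$. By (16), we may take $\xi=2^{-m}$. ∎

### B. Part (b)

For $0<p\le1/2$, put $\tau=\operatorname{diag}(1-p,p)$, $\ Y=\operatorname{diag}(1-p,-p)$ and $\mu=1-2p$. Consider the uniform states
$$
\rho^0=\tau^{\otimes n},\qquad\rho^1=\frac{\tau^{\otimes n}+Y^{\otimes n}}{1+\mu^n}.
$$
Their $m$-site marginals are at distance at least $(\mu^{n-m}-\mu^n)/2$. Expanding the $\chi^2$ divergence of the outcome distributions gives
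$$
\mathrm{KL}(P^1\|P^0)\le\chi^2(P^1\|P^0)=\frac{\nu^n-\mu^{2n}}{(1+\mu^n)^2}\le\nu^n,\qquad\nu=\sum_o\frac{(\operatorname{tr}Q_oY)^2}{\operatorname{tr}Q_o\tau}.
$$
So distinguishing the two states needs $c\,\nu^{-n}$ copies.

For $p=1/2$ we have $\nu=1/3$ and $\|\rho^1-\rho^0\|_1=1$. This proves the first claim.

In general, $Y=\mu\tau+2p(1-p)\sigma_z$ and $\operatorname{tr}Q_o\tau\ge1/6$, which gives $\nu\le\mu^2+8p^2$. Choose $p$ so that $\mu^n=(8\epsilon)^{1/\alpha}$. For small $\epsilon$ and large $n$, we then have $\mu^n\le\epsilon$ and $\mu^{n-m}\ge7\epsilon$. The marginals are therefore more than $2\epsilon$ apart. Since $np^2\to0$ as $n\to\infty$, we also have $\nu^n\le2(8\epsilon)^{2/\alpha}$ for large $n$. ∎

### C. Part (c)

We first prove a second-moment bound, using a method from Fourier sampling lower bounds [17].

**Lemma 3.** *Let $U_i=\vec s_i\cdot\vec\sigma$, for $1\le i\le k$, have independent uniformly random unit axes. On $n$ qubits, let $W=\bigotimes_iU_i^{\otimes L_i}\otimes I$ with all $L_i\ge1$. Let $\phi$ be a random unit vector, independent of the axes, with $\mathbb E\,\phi\phi^\dagger=I/2^n$. Then*
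$$
\mathbb E\,\langle\phi|W|\phi\rangle^2\le\prod_{i=1}^k3L_i^{-1/4}.
$$

*Proof.* Up to a fixed phase, $U_i$ is a rotation $g_i\in SU(2)$ by the angle $\pi$. Decompose the $i$th group of qubits into irreducible representations. Up to a phase, $\langle\phi|W|\phi\rangle$ is then a convex combination of numbers $\operatorname{tr}\big(\omega\bigotimes_i\pi_i(g_i)\big)$. Here $\pi_i$ is irreducible of dimension $D_i$, and $\omega$ is a density matrix. The weights are the probabilities of the total-spin sectors in $\phi$. By convexity, it suffices to bound the second moment in each sector.

The character of a $\pi$-rotation in integer spin $J$ is $(-1)^J$. By Schur's lemma,
$$
\mathbb E\,\pi_i(g_i)\otimes\overline{\pi_i(g_i)}=\sum_{J=0}^{D_i-1}\frac{(-1)^J}{2J+1}\,\Pi_J,
$$
where $\Pi_J$ projects onto spin $J$. Put $J_i=\lceil\sqrt{D_i}\rceil$. The absolute value of this operator is at most
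$$
\Theta_i+\frac{I}{2J_i+1},\qquad\Theta_i=\sum_{J<J_i}\frac{\Pi_J}{2J+1}.
$$
By Schur's lemma again, the partial trace of $\Theta_i$ over its second factor is $(J_i/D_i)I$.

Expand the tensor product of these upper bounds and pair it with $\omega\otimes\bar\omega$. In each term, use $\omega'\otimes\bar\omega'\preceq\omega'\otimes I$, where $\omega'$ is the marginal on the factors that carry a $\Theta_i$. This gives
$$
\mathbb E\Big|\operatorname{tr}\Big(\omega\bigotimes_i\pi_i(g_i)\Big)\Big|^2\le\prod_i\Big(\frac{J_i}{D_i}+\frac1{2J_i+1}\Big)\le\prod_i3D_i^{-1/2}.
$$

After averaging over $\phi$, the sectors are distributed as in the maximally mixed state, independently for different $i$. The number of irreducible summands of $L$ qubits is $\binom L{\lfloor L/2\rfloor}$. Therefore
$$
\mathbb E\,D_i^{-1}=2^{-L_i}\binom{L_i}{\lfloor L_i/2\rfloor}\le L_i^{-1/2}.
$$
Jensen's inequality finishes the proof. ∎

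**The states.** Put $k=\lfloor r/2\rfloor$ and $p=2(k+1)/n$. Each site holds a classical marker bit and a data qubit. Sites are marked independently with probability $p$. A hidden counter in $\{1,\dots,k\}$, uniformly distributed, advances cyclically at each marked site.

A *segment* runs from a marked site up to, but not including, the next marked site. A *cycle* consists of $k$ consecutive segments with counter values $1,\dots,k$. If the segments of a cycle $c$ have lengths $\ell_1,\dots,\ell_k$, its data qubits are in the state proportional to $I+W_c/2$, where
$$
W_c=U_1^{\otimes\ell_1}\otimes\cdots\otimes U_k^{\otimes\ell_k}.
$$
Given the markers and the counter, the state is a product over cycles. This defines a stationary state $\rho^U$. Let $\rho^0$ be the product state with the same markers and maximally mixed data.

The state $\rho^U$ has bond dimension at most $2k$. The bond index $(i,e)$ records the counter $i$ and a bit $e$, which selects $I$ or $W_c$ in the current cycle. The tensor acts as follows.

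- An unmarked site keeps the index and has weight $1-p$.
- A marked site advances $i$ and has weight $p$. On passing from $k$ to $1$, it also chooses a new $e$, with weight $2^{-e}$.
- Each site emits its marker and the data operator $U_i^e/2$, for the updated index.

The left vector is uniform on the indices $(i,0)$. The right vector is $1$ on the indices $(i,0)$, is $p$ on $(k,1)$, and is $0$ elsewhere.

**Their distance.** With probability at least $1/2$, there are at least $k+1$ markers among the $n$ sites. In that case, measure $\bigotimes_iU_i^{\otimes\ell_i}$ on the first $k$ complete segments, and otherwise output $0$. Under $\rho^0$ the expectation is $0$. Under $\rho^U$ it is $1/2$ if these segments form a cycle, which has probability $1/k$, and it is $0$ if they do not. Hence
$$
\|\rho_n^U-\rho_n^0\|_1\ge\frac1{4k}>2\epsilon .
$$

**The information in one copy.** Reveal the counter and the markers on sites $1,\dots,n+1$. These have the same law for all the states, and revealing them can only increase the divergence. Let $N$ be the number of revealed markers. The data are then in the state $2^{-n}\prod_c(I+W_c/2)$. The product is over the cycles contained in the $n$ sites, and there are at most $N$ of them.

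The likelihood ratio of a rank-one outcome $\phi$ is at least $2^{-N}$. It equals $1$ plus at most $2^N$ terms $2^{-|\mathcal C|}\langle\phi|\prod_{c\in\mathcal C}W_c|\phi\rangle$, one for each nonempty set $\mathcal C$ of cycles. Each product has the form in Lemma 3, with $L_i$ at least the length of the $i$th segment of any one cycle in $\mathcal C$.

By (16) and Lemma 3, the conditional divergence, averaged over $U$, is at most
$$
8^N\sum_{x_0<\dots<x_k\ \text{marked}}\ \prod_{i=1}^k3(x_i-x_{i-1})^{-1/4}.
$$
For fixed positions $x_0,\dots,x_k$, the expectation of $8^N$ times the indicator that all of them are marked is at most $(8p)^{k+1}e^{7pn}$. Also $\sum_{\ell\le n}3\ell^{-1/4}\le4n^{3/4}$. We may therefore take
$$
\xi=(8p)^{k+1}e^{7pn}\,n\,(4n^{3/4})^k=C_k\,n^{-k/4}.
$$
The reduction to testing gives $T\ge c_r\,n^{k/4}$. ∎

## References

[1] F. Verstraete, J. J. García-Ripoll and J. I. Cirac, "Matrix product density operators: Simulation of finite-temperature and dissipative systems," *Phys. Rev. Lett.* 93, 207204, 2004.

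[2] M. Fannes, B. Nachtergaele and R. F. Werner, "Finitely correlated states on quantum spin chains," *Commun. Math. Phys.* 144, 1992.

[3] Z. Qin, C. Jameson, Z. Gong, M. B. Wakin and Z. Zhu, "Quantum state tomography for matrix product density operators," arXiv:2306.09432.

[4] S. Chen, J. Cotler, H.-Y. Huang and J. Li, "Exponential separations between learning with and without quantum memory," *FOCS*, 2021.

[5] M. Cramer et al., "Efficient quantum state tomography," *Nat. Commun.* 1, 149, 2010.

[6] T. Baumgratz, D. Gross, M. Cramer and M. B. Plenio, "Scalable reconstruction of density matrices," *Phys. Rev. Lett.* 111, 020401, 2013.

[7] M. Fanizza, N. Galke, J. Lumbreras, C. Rouzé and A. Winter, "Learning finitely correlated states: Stability of the spectral reconstruction," arXiv:2312.07516.

[8] D. Hsu, S. M. Kakade and T. Zhang, "A spectral algorithm for learning hidden Markov models," *J. Comput. Syst. Sci.* 78, 2012.

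[9] C. Jameson, Z. Qin, A. Goldar, M. B. Wakin, Z. Zhu and Z. Gong, "Optimal quantum state tomography with local informationally complete measurements," arXiv:2408.07115.

[10] Z. Qin, C. Jameson, A. Goldar, M. B. Wakin, Z. Gong and Z. Zhu, "Sample-efficient quantum state tomography for structured quantum states in one dimension," arXiv:2410.02583.

[11] A. Goldar, Z. Qin, Z. Zhu, Z.-X. Gong and M. B. Wakin, "Adaptive local measurements for quantum learning can exponentially outperform nonadaptive global measurements," arXiv:2610.38922.

[12] A. Paz, *Introduction to Probabilistic Automata*, Academic Press, 1971.

[13] P. Turán, *On a New Method of Analysis and Its Applications*, Wiley, 1984.

[14] J. Guth Jarkovský, A. Molnár, N. Schuch and J. I. Cirac, "Efficient description of many-body systems with matrix product density operators," arXiv:2003.12418.

[15] N. Garofalo and F.-H. Lin, "Monotonicity properties of variational integrals, $A_p$ weights and unique continuation," *Indiana Univ. Math. J.* 35, 1986.

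[16] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006, Ch. 13.

[17] S. Hallgren, C. Moore, M. Rötteler, A. Russell and P. Sen, "Limitations of quantum coset states for graph isomorphism," *J. ACM* 57, 2010.
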